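\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Limits of Finite-Sample Inference under a Multiplicative IV Model\\ with a Randomized Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiplicative instrumental variable (MIV) model identifies the treatment-free outcome distribution of the treated. Lee et al.\ (2025) gave multiply robust, asymptotically valid inference for its functionals and left finite-sample validity open. We determine what such validity costs for bounded moment functions, when the instrument is binary and randomized with known probabilities. At every law with a strong instrument, two-sided noncompliance and a nondegenerate outcome, the shortest valid interval has length of order $n^{-1/2}+\min_k\{\sqrt{k}/n+\tau_k\}$, where $\tau_k$ is the covariate mass outside the $k$ largest atoms. We construct an interval that is valid under every MIV law and attains this order when its working models for the covariates and the first stage are accurate.

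We then show that the routes to multiple robustness are not interchangeable. For a covariate that is uniform on $k\in[n,n^2]$ points and a benchmark working model, we find the optimal length, up to a factor $n^{o(1)}$, for every subset of three nuisance functions that may be correctly specified. At $k=n$, a correct first stage yields length $n^{-1/2}$. A correct Wald ratio also makes the estimator root-$n$ consistent, but it yields length $n^{-1/4+o(1)}$ if a lower bound on instrument strength is known, and no polynomial rate otherwise. For continuous covariates and a known strength bound, we find the exact interval below which valid procedures cannot shrink.
\end{abstract}

\section{Introduction}

In a randomized trial with noncompliance, the assignment is an instrument for the treatment taken. Comparing the two arms is informative about participants whose treatment responds to the assignment. Some treated participants, however, would have been treated in either arm, and a statement about all of the treated must extrapolate to them. The multiplicative IV (MIV) model of \citet{liu2025} justifies this extrapolation within levels of the baseline covariates.

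\citet{lee2025} showed that the MIV model identifies every functional of the treatment-free distribution of the treated that is defined by a moment equation. They estimate the moment with an influence function that is unbiased under any one of three nuisance models, and then invert a Wald test. The coverage guarantee is asymptotic and presumes that the nuisance estimators converge fast enough. They name finite-sample validity as an open direction.

In this work, we ask how short an interval can be if it must cover whether or not the nuisance models are right. Such an interval has to verify from the data that its center is nearly unbiased. We show that this can be much harder than estimation, and that the difficulty depends on which nuisance model happens to be correct.

\subsection{Notations}

We write $[k]=\{1,\dots,k\}$, $u_+=\max\{u,0\}$, and $\|\cdot\|$ for the $L^2(P_X)$ norm. Intervals are closed, and $|\hC|$ is the length of $\hC$. Throughout, $n\ge6$ and $\alpha\in(0,1/4]$. Unless stated otherwise, $C$ is a positive constant that depends only on $\alpha$ and the constant $c$ below, and it may change between lines. We write $a\asymp b$ if $b/C\le a\le Cb$.

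\subsection{Problem setup}

We observe $n$ independent copies of $O=(X,Z,A,Y)$. The covariate $X$ lies in a standard Borel space, the instrument $Z$ and the treatment $A$ are binary, and $Y=AY^1+(1-A)Y^0$ is real. The assignment probabilities $\pi_z(X)=\PP(Z=z\mid X)$ are known and are at least $c\in(0,1/2]$. Let $U$ denote the unmeasured confounder, and put
\[
\lambda_z(X)=\PP(A=1\mid Z=z,X),\qquad \delta=\lambda_1-\lambda_0,\qquad \rho=\PP(A=1\mid X)=\lambda_0+\pi_1\delta .
\]

\begin{assumption}[MIV model]\label{a:miv}
We have $(A,Z)\perp Y^0\mid X,U$ and $U\perp Z\mid X$. Moreover, $\PP(A=1\mid Z,U,X)=g_1(Z,X)g_2(U,X)$ for some nonnegative functions $g_1,g_2$, and $\delta(X)\ne0$ almost surely.
\end{assumption}

Let $\cP$ be the set of all such laws with the given $\pi_z$. For $s\in(0,1)$, let $\cP_s\subset\cP$ consist of the laws with $\delta(X)\ge s$. Working in $\cP_s$ amounts to knowing the direction of the instrument's effect and a lower bound on its strength.

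Fix a measurable $M:\mathbb R\to[-1,1]$, to be read as a moment function $M(\cdot,\beta)$ at one value of $\beta$. The target is
\[
\psi=\E[A\,M(Y^0)]=\E[\rho(X)m(X)],\qquad\text{where } m(X)=\E[M(Y^0)\mid A=1,X].
\]
Theorem 1 of \citet{lee2025} rests on the identification of $m$ by a Wald ratio:
\begin{equation}\label{e:wald}
\delta(X)m(X)=\E\left[\frac{1-2Z}{\pi_Z(X)}(1-A)M(Y)\,\middle|\,X\right].
\end{equation}
Our $\psi$, $\delta$ and $m$ are their $-h(\beta,P)$, $\delta^A$ and $-\delta(\beta,\cdot)$.

An interval $\hC$ is \emph{valid over} a class $\cV$ if $\PP_P(\psi(P)\in\hC)\ge1-\alpha$ for all $P\in\cV$. For a class $\cA\subset\cV$ of laws at which we hope to do well, define
\[
\cL_n(\cA;\cV)=\inf_{\hC\text{ valid over }\cV}\ \sup_{P\in\cA}\E_P|\hC| .
\]

To see where the difficulty lies, write $\psi=\E[\pi_1\delta m]+\E[\lambda_0m]$. By \eqref{e:wald}, the first term is the mean of a known bounded function of $O$. Hoeffding's inequality therefore gives it a valid root-$n$ interval, whatever the covariates. The second term is the extrapolation that the MIV model provides.

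\subsection{Main contributions}

\paragraph{The optimal length for every covariate distribution.}
We determine the order of $\cL_n(\{P\};\cP)$ at every law that satisfies the regularity conditions in Assumption~\ref{a:reg}. If the covariate is uniform on $k$ points, root-$n$ length is possible exactly when $k=O(n)$, and vanishing length exactly when $k=o(n^2)$. The validity of our interval requires no bound on instrument strength and no correct model.

\paragraph{What each nuisance model is worth.}
For a uniform covariate with $n\le k\le n^2$ and a benchmark working model, we treat all eight patterns of correct specification of $(\delta,\lambda_0,m)$. Four different rates appear. Of the three robustness conditions of \citet{lee2025}, only the one based on the first stage gives the fastest rate.

\paragraph{Continuous covariates and quantiles.}
When $X$ has no atoms, the best limit of intervals valid over $\cP_s$ is an explicit interval of trimmed means. We also carry the first result, and the lower bounds for a correct Wald ratio, over to counterfactual quantiles of bounded outcomes.

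\subsection{Related work}

The MIV model has been extended to missing data with general instruments \citep{zhang2025} and to quasi-instruments \citep{liu2026}. We know of no finite-sample results for it. \citet{lee2026} study distribution-free prediction with instruments. Their impossibility result comes from a lack of identification, whereas our target is identified at every law considered. Following \citet{dufour1997}, \citet{smucler2025} show that uniformly valid sets for IV functionals must be wide at some laws when instruments can be arbitrarily weak. Our lower bounds concern length at laws where the instrument is strong.

That some impossibility holds for unrestricted continuous covariates is to be expected from \citet{robins1997} and \citet{barber2020}. The closest earlier work is \citet{leebarber2021}. For distribution-free intervals around a regression function, they find the threshold $k\approx n^2$ and the length $k^{1/4}/\sqrt n$. We borrow their idea of checking a working model on repeated covariate values. Our target is an average, and we show when it escapes their rate and when it does not. \citet{zeng2024} study point estimation of an unconfounded treatment effect with many covariate levels. The last row of our Table~\ref{tab} is an IV counterpart of their inconsistency result. To our knowledge, the two middle rows and the characterization for an arbitrary covariate distribution are new.

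Several of our tools are established. Measuring length on a subclass of the validity class follows \citet{cai2004} and \citet{robins2006}. Higher-order corrections are due to \citet{robins2008}, and \citet{liu2020} use them to detect bias in Wald intervals. Perturbing two nuisance functions with common signs follows \citet{robins2009}. We use random-sign mixtures as in \citet{ingster2003} and moment matching as in \citet{wu2016}. Interpolation quantities similar to our $\kappa_n$ appear in distribution testing \citep{blais2019}. Section~\ref{s:cont} uses trimming as in \citet{horowitz1995} and dual bounds as in \citet{dorn2025} and \citet{ji2023}.

\section{Main results}

Section~\ref{s:general} gives matching bounds for an arbitrary covariate distribution. Section~\ref{s:robust} examines multiple robustness, Section~\ref{s:cont} treats continuous covariates, and Section~\ref{s:quant} turns to quantiles. Proofs are in the Appendix.

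\subsection{Optimal length for an arbitrary covariate distribution}\label{s:general}

Let $\tau_k$ be one minus the total mass of the $k$ largest atoms of $P_X$, using all atoms if there are fewer than $k$. Define
\begin{equation}\label{e:kappa}
\kappa_n(P_X)=\min_{k\ge0}\left\{\frac{\sqrt k}{n}+\tau_k\right\}.
\end{equation}

\begin{assumption}[Regular law]\label{a:reg}
Almost surely, $c\le\lambda_z(X)\le1-c$ for $z=0,1$, $|\delta(X)|\ge c$, and $v(X):=\Var(M(Y^0)\mid A=1,X)\ge c$.
\end{assumption}

\begin{theorem}\label{t:lower}
Let $P\in\cP$ satisfy Assumption~\ref{a:reg}. Suppose $\hC$ is valid over the laws in $\cP$ that have the same $P_X$ and the same function $\delta$ as $P$. Then
\[
\PP_P\Big(|\hC|\ge C^{-1}\{n^{-1/2}+\kappa_n(P_X)\}\Big)\ge\frac14 .
\]
\end{theorem}

Thus the bound holds even for an analyst who knows the covariate distribution and the strength of the instrument at every covariate value.

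We now construct a matching interval. Its inputs are a working distribution $\bar P_X$ with atom masses $\bar p_x$, and working functions $\bar\rho\in[0,1]$ and $\bar\delta$ with $c\le|\bar\delta|\le1$. These are fixed or fitted on separate data. No outcome model is needed. Let $\bar k$ attain the minimum in \eqref{e:kappa} for $\bar P_X$, and let $\cS$ be the set of its $\bar k$ largest atoms. For functions $f_1,\dots,f_j$ of $O$, define
\begin{equation}\label{e:U}
\UU(f_1,\dots,f_j)=\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j\text{ distinct}}\frac{\one\{X_{i_1}=\dots=X_{i_j}\in\cS\}}{\bar p_{X_{i_1}}^{\,j-1}}\prod_{l=1}^jf_l(O_{i_l}).
\end{equation}
Its mean is $\sum_{x\in\cS}\bar p_x\prod_l\langle f_l\rangle_x$, where $\langle f\rangle_x=\E[f(O)\one\{X=x\}]/\bar p_x$. Put
\[
W=\frac{(2Z-1)A}{\pi_Z(X)\bar\delta(X)},\qquad V=\frac{(1-2Z)(1-A)M(Y)}{\pi_Z(X)\bar\delta(X)},\qquad F=A-\bar\rho(X)W .
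\]
We measure the error of the working model by
\[
D=\sum_{x\in\cS}\bar p_x\big\{(\langle1\rangle_x-1)^2+(\langle W\rangle_x-1)^2+\langle F\rangle_x^2\big\}.
\]
An unbiased estimator of $D$ is
\[
\hat D=\UU(1,1)-2\UU(1)+\UU(W,W)-2\UU(W)+2\bar P_X(\cS)+\UU(F,F).
\]
With $\hat\psi=\UU(\bar\rho V)+\UU(V,F)$ and $\hat\tau=1-\UU(1)$, the interval is
\begin{equation}\label{e:CI}
\hC=\Big[\hat\psi\pm K\big\{n^{-1/2}+\sqrt{\bar k}/n+|\hat D|+\hat\tau\big\}\Big].
\end{equation}

\begin{theorem}\label{t:upper}
There is $K=K(c,\alpha)$ such that \eqref{e:CI} is valid over $\cP$ for every working model. Moreover, for every $P\in\cP$,
\[
\Big(\E_P\max_{u\in\hC}|u-\psi|^2\Big)^{1/2}\le C\big\{n^{-1/2}+\sqrt{\bar k}/n+\PP(X\notin\cS)+D\big\}.
\]
If $\bar P_X=P_X$, the right side is at most $C\{n^{-1/2}+\kappa_n(P_X)+\|\bar\delta-\delta\|^2+\|\bar\rho-\rho\|^2\}$.
\end{theorem}

First-stage errors of order $n^{-1/4}$ therefore do not affect the rate. Together, the two theorems give
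\[
\cL_n(\{P\};\cP)\asymp n^{-1/2}+\kappa_n(P_X)
\]
at every regular law. If the $j$th largest atom has mass of order $j^{-a}$ with $a>1$ and there is no other mass, then $\kappa_n$ has order $n^{-(2a-2)/(2a-1)}$. Root-$n$ length is then possible exactly when $a\ge3/2$. For the uniform distribution on $k$ points, $\kappa_n=\min\{1,\sqrt k/n\}$. For a sense of scale, the application in \citet{lee2025} has $n=9240$ and 27 covariates, and 27 independent fair binary covariates would already give $k>n^2$.

\subsection{Multiple robustness under finite-sample validity}\label{s:robust}

Since $\pi_z$ is known, Corollary 1 of \citet{lee2025} makes their estimator unbiased in each of the following cases:
\begin{enumerate}
\item $m$ is correct;
\item $m$, $\lambda_0$ and $\mu_0=\E[(1-A)M(Y)\mid Z=0,X]$ are correct;
\item $\delta$ and $\rho$ are correct, or equivalently $\delta$ and $\lambda_0$ are correct.
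\end{enumerate}
With fixed working functions and $\bar\delta$ bounded away from zero, the estimation error is $O_P(n^{-1/2})$ in all three cases. We ask how much of this accuracy a valid interval can report.

In this subsection, \emph{all} laws, including those in $\cP$ and $\cP_s$, have $X$ uniform on $[k]$ and $\pi_z=1/2$. We take $c=1/4$ and $M(y)=2\cdot\one\{y>0\}-1$, which is the moment function for a median of zero. The benchmark working model is
\[
\bar\delta=3/8,\qquad\bar\lambda_0=1/4,\qquad\bar m=0 .
\]
For $J\subset\{\delta,\lambda_0,m\}$, let $\cA_J$ consist of the laws in $\cP_{1/4}$ under which the functions in $J$ equal their working values. The remaining functions are not further restricted. Let $N$ be the smallest positive integer with $\binom nNk^{1-N}\le1/16$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Correct functions $J$ & Valid over $\cP_{1/4}$ & Valid over $\cP$\\
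\hline\hline
$\delta$ and at least one of $\lambda_0,m$ & $\sqrt k/n$ & $\sqrt k/n$\\ \hline
$\{\delta\}$ & $\min\{k/n^{3/2},\,k^{1/4}/\sqrt n\}$ & $\min\{k/n^{3/2},\,k^{1/4}/\sqrt n\}$\\ \hline
$\{m\}$ or $\{m,\lambda_0\}$ & $k^{1/4}/\sqrt n$ & $1$\\ \hline
$\emptyset$ or $\{\lambda_0\}$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{Optimal length over $\cA_J$, in the sense of Theorem~\ref{t:table}.}
\label{tab}
\end{table}

\begin{theorem}\label{t:table}
Let $n$ exceed an absolute constant, and let $n\le k\le n^2$. Let $r$ be the entry of Table~\ref{tab} for $J$ and $\cV\in\{\cP_{1/4},\cP\}$. In the first two rows, $\cL_n(\cA_J;\cV)\asymp r$. In the last two rows,
\[
C^{-1}8^{-N}r\le\cL_n(\cA_J;\cV)\le Cr .
\]
Here $8^{-N}=n^{-o(1)}$ uniformly in $k$, and $N\le2+5/\epsilon$ if $k\ge n^{1+\epsilon}$. The lower bounds in the third row still hold if $\cA_J$ is further restricted by $\mu_0=0$. The upper bounds hold for any $M$ and any working functions taken from a law in $\cP_{1/4}$.
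\end{theorem}

Case 3 belongs to the first row, while cases 1 and 2 belong to the third. At $k=n$, the valid length is therefore $n^{-1/2}$ in case 3. In cases 1 and 2 it is $n^{-1/4+o(1)}$ with a known strength bound and $n^{-o(1)}$ without one. The second row shows that $\lambda_0$ cannot be dropped from case 3 when $n\ll k\ll n^2$. Its rate changes form at $k=n^{4/3}$.

The reason for the third row is as follows. A departure of size $t$ from $\bar m$ can be aligned with the weight $\lambda_0/\delta$, which shifts $\psi$ by order $t$. A few observations at one covariate value reveal only low-degree polynomials in $\delta$, and an alignment with $1/\delta$ can be hidden from all of them. What remains visible is the squared departure $t^2$, which can be measured only to within $\sqrt k/n$.

\subsection{Continuous covariates}\label{s:cont}

If $X$ has no atoms, then $\kappa_n=1$, and we can identify the limit exactly. For $P\in\cP_s$, let
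\[
\omega(x)=\frac{s\,\lambda_0(x)}{(1-s)\,\delta(x)}\in[0,1].
\]
Let $m^+(x)$ and $m^-(x)$ be the means of the upper and lower $\omega(x)$-fractions of the distribution of $M(Y^0)$ given $A=1$ and $X=x$. We set $m^\pm=\pm1$ where $\omega=0$. Define
\[
\psi^\pm=\E[\pi_1\delta m+\lambda_0m^\pm].
\]

\begin{theorem}\label{t:cont}
Let $P\in\cP_s$, and suppose $P_X$ has no atoms. For every $n$, every interval that is valid over $\cP_s$ contains $[\psi^-,\psi^+]$ with $P$-probability at least $1-2\alpha$. Conversely, there are intervals valid over $\cP_s$ whose endpoints under $P$ are $\psi^\pm+O_P(n^{-1/2})$.
\end{theorem}

The attaining intervals use conditional quantiles of $P$ as working functions, and they remain valid if these are wrong. As an example, let $M$ take the values $\pm1$, with $m=0$, $\lambda_0=1/4$, $\delta=3/8$ and $s=1/4$. Then $\omega=2/9$ and $m^\pm=\pm1$. The limit is $[-1/4,1/4]$, which is what one obtains by bounding $\E[\lambda_0m]$ with $|m|\le1$ alone.

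\subsection{Extension: counterfactual quantiles}\label{s:quant}

For any bounded scalar moment equation, inverting \eqref{e:CI} as in \citet{lee2025} gives a finite-sample valid set for its solution. For quantiles, the rates carry over as well. Suppose $Y^0\in(-1,1]$ under all laws considered. Fix $q\in(0,1)$, let $\beta^*$ be the $q$-quantile of $Y^0$ given $A=1$, and put $M(y,\beta)=q-\one\{y\le\beta\}$.

\begin{corollary}\label{c:quant}
Let $P\in\cP$ satisfy Assumption~\ref{a:reg} with $M=M(\cdot,\beta^*)$. Suppose that $Y^0$ given $A=1$ has a density bounded away from zero and infinity on $(-1,1]$, and put $r_n=n^{-1/2}+\kappa_n(P_X)$.
\begin{enumerate}
\item Every interval for $\beta^*$ that is valid over $\cP$ has length at least $r_n/C$ with $P$-probability at least $1/4$. Here $C$ also depends on the density bound.
\item Some intervals for $\beta^*$ that are valid over $\cP$ have length $O_P(r_n)$ under $P$.
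\end{enumerate}
In the setting of Theorem~\ref{t:table}, the lower bounds in the third row also hold for the median.
\end{corollary}

\section{Discussion}

The Wald intervals of \citet{lee2025} can be replaced by finite-sample valid intervals of the same order at a regular law exactly when $\kappa_n(P_X)=O(n^{-1/2})$. Beyond that point, root-$n$ intervals must rest on assumptions that the data cannot confirm. The three robustness conditions are equally good for estimation, but in the setting of Theorem~\ref{t:table} only a correct first stage gives the shortest valid interval.

Our lower bounds remain in force when $\pi_z$ is unknown, whereas our intervals use its value. We have not optimized constants. We also leave open the factor $8^{-N}$ in Theorem~\ref{t:table} when $k=n^{1+o(1)}$, and the form of the last three rows for nonuniform covariates.

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas}

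Write $Q_x$ for the law of $Y^0$ given $A=1$ and $X=x$, and put $\lambda_*=\max\{\lambda_0,\lambda_1\}$.

\begin{lemma}\label{l:structure}
Under any $P\in\cP$, there are probability measures $H_x$ such that
\begin{equation}\label{e:structure}
\PP(A=0,Y\in\cdot\mid Z=z,X=x)=(1-\lambda_*)H_x+(\lambda_*-\lambda_z)Q_x .
\end{equation}
Conversely, every choice of $P_X$, of $[0,1]$-valued functions $\lambda_0\ne\lambda_1$, of kernels $Q_x$ and $H_x$, and of the law of $Y$ given $(A=1,Z,X)$ arises from a law in $\cP$.
\end{lemma}

\begin{proof}
Given $X$, the instrument is independent of $(U,Y^0)$. Hence
\[
\PP(A=1,Y^0\in\cdot\mid Z=z,X)=g_1(z,X)\,\E[g_2(U,X)\one\{Y^0\in\cdot\}\mid X].
\]
For $z=0,1$ these are multiples of one measure, so they equal $\lambda_zQ_X$. Subtracting them from the law of $Y^0$ given $X$ yields \eqref{e:structure}.

For the converse, let $U\sim\mathrm{Bernoulli}(\lambda_*(X))$ and $\PP(A=1\mid Z,U,X)=U\lambda_Z/\lambda_*$. Draw $Y^0$ from $Q_X$ if $U=1$ and from $H_X$ otherwise. Assumption~\ref{a:miv} places no restriction on $Y^1$.
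\end{proof}

For a prior $\Pi$ on laws, its \emph{mixture} is the resulting marginal law of the $n$ observations. Distances between mixtures are in total variation. The next lemma applies to any real parameter in place of $\psi$.

\begin{lemma}\label{l:priors}
Let $\Pi_0$ be a prior on $\cA\subset\cV$, and let $\Pi_1$ be a prior on $\cV$. Suppose that their mixtures are within $1/8$, and that $\Pi_0(\psi>u)+\Pi_1(\psi<u+r)\le1/8$ for some $u$. If $\hC$ is valid over $\cV$, then $\PP_P(|\hC|\ge r)\ge1/4$ for some $P\in\cA$.
\end{lemma}

\begin{proof}
Under the first mixture, $\min\hC\le u$ with probability at least $1-\alpha-\Pi_0(\psi>u)$. Under the second, $\max\hC\ge u+r$ with probability at least $1-\alpha-\Pi_1(\psi<u+r)$. Both events therefore hold under the first mixture with probability at least $1-2\alpha-1/4\ge1/4$.
\end{proof}

\begin{lemma}\label{l:signs}
Let $(B_j)$ be a countable partition of the covariate space. Let $\ell(O)$ be bounded with $\E_P[\ell\mid X]=0$, and let $(t_j)$ be bounded. For independent uniform signs $\sigma_j$, suppose that $P_\sigma$ has observed-data density $1+\sigma_jt_j\ell$ with respect to $P$ on $\{X\in B_j\}$. Put $a_j=t_j^2\,\E_P[\ell^2\one\{X\in B_j\}]$. If $n^2\sum_ja_j^2\le1/36$, then the mixture is within $1/16$ of $P^n$.
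\end{lemma}

\begin{proof}
Let $\sigma'$ be an independent copy of $\sigma$. The $\chi^2$ divergence of the mixture from $P^n$ satisfies
\[
1+\chi^2=\E\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^n\le\prod_j\cosh(na_j)\le e^{1/72}<1+\frac1{64}.
\]
The distance is at most $\sqrt{\chi^2}/2$.
\end{proof}

\begin{lemma}\label{l:var}
Let $j\le3$, let $|f_1|,\dots,|f_j|\le C$, and put $R_x=\langle1\rangle_x$. Then
\[
\Var\UU(f_1,\dots,f_j)\le C\sum_{i=1}^jn^{-i}\sum_{x\in\cS}\bar p_x^{\,2-i}R_x^{2j-i}.
\]
For $\UU(f,f)$, the term with $i=1$ may be replaced by $n^{-1}\sum_{x\in\cS}\bar p_xR_x\langle f\rangle_x^2$.
\end{lemma}

\begin{proof}
Symmetrize the kernel in \eqref{e:U}, and let $\zeta_i$ be the second moment of its conditional mean given $i$ arguments. Two terms that share exactly $i\ge1$ indices have covariance at most $\zeta_i$, and such pairs form a fraction at most $Cn^{-i}$ of all pairs. With $p_x=R_x\bar p_x$, we have
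\[
\zeta_i\le C\sum_{x\in\cS}p_x^i\big(p_x^{j-i}/\bar p_x^{\,j-1}\big)^2,
\]
which gives the bound. For $\UU(f,f)$, the conditional mean given one argument is $\one\{X\in\cS\}f(O)\langle f\rangle_X$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Take functions $t_1,t_2$ of $x$ with $|t_1|\le c/3$ and $|t_2|\le1/6$. In Lemma~\ref{l:structure}, replace $\lambda_z$ by $\lambda_z+t_1$ and $Q_x$ by $\{1+t_2(M-m)\}Q_x$, and keep everything else. The new law lies in $\cP$, has the same $P_X$ and $\delta$, and has target
\begin{equation}\label{e:shift}
\E[(\rho+t_1)(m+t_2v)].
\end{equation}
By \eqref{e:structure}, its observed-data density with respect to $P$ is affine in $(t_1(X),t_2(X))$. By Assumption~\ref{a:reg}, this density differs from one by at most $\max\{|t_1|/c,\,2|t_2|\}$.

\paragraph{The term $n^{-1/2}$.}
Take $t_1=0$ and $t_2=1/(10\sqrt n)$. The $n$-sample $\chi^2$ divergence is at most $e^{1/25}-1<1/16$, so the distance is at most $1/8$. The target increases by at least $c^2/(10\sqrt n)$. Lemma~\ref{l:priors} applies with this value of $r$.

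\paragraph{A partition.}
We construct a partition $(B_j)$ with masses $p_j>0$, and numbers $u_j\in[0,p_j]$, such that
\begin{equation}\label{e:u}
u_j\le1/n,\qquad\sum_ju_j^2\le2/n^2,\qquad\sum_ju_j\ge\kappa_n/2 .
\end{equation}
Split the atomless part of $P_X$ into cells of mass at most $n^{-2}$, and set $u_j=p_j$ there. These cells contribute at most $n^{-2}$ to $\sum_ju_j^2$. Make each atom a cell.

If the squared atom masses sum to at most $n^{-2}$, set $u_j=p_j$ on the atoms too. Then $\sum_ju_j=1\ge\kappa_n$. Otherwise, by continuity, choose $a>0$ such that the numbers $u_j=\min\{p_j,a\}$ have squares summing to $n^{-2}$ over the atoms. Let $k$ be the number of atoms with mass above $a$, so that $\sum_ju_j=ka+\tau_k$. Since $n^{-2}\le a(ka+\tau_k)$, we have $k/n^2\le(ka+\tau_k)^2$. Hence $\kappa_n\le\sqrt k/n+\tau_k\le2\sum_ju_j$, which proves \eqref{e:u}.

\paragraph{The term $\kappa_n$.}
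Let $\gamma=c/3$. On $B_j$, take $t_1=t_2=\sigma_j\gamma\sqrt{u_j/p_j}$ with independent uniform signs. In Lemma~\ref{l:signs} we have $|\ell|\le1/c$, so $a_j\le u_j/9$ and $n^2\sum_ja_j^2\le2/81<1/36$. The mixture is therefore within $1/16$ of $P^n$.

By \eqref{e:shift}, the target changes by $\E[t_1^2v]+\E[t_1(m+\rho v)]$. The first term is at least $c\gamma^2\kappa_n/2$. Over the signs, the second has mean zero and variance at most $4\gamma^2\sum_ju_jp_j\le4\gamma^2/n$. With prior probability at least $8/9$, the change is thus at least
\[
c\gamma^2\kappa_n/2-6\gamma/\sqrt n .
\]
If $\kappa_n\ge24/(c\gamma\sqrt n)$, Lemma~\ref{l:priors} applies with $r=c\gamma^2\kappa_n/4$. Otherwise, the bound of order $n^{-1/2}$ already proves the claim. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

If $\bar k=0$, then $\hat\psi=0$ and $\hat\tau=1$, and the claims hold for any $K\ge1$. Assume $\bar k\ge1$. Put $r=\sqrt{\bar k}/n$, $\varepsilon=n^{-1/2}+r$ and $\tau=\PP(X\notin\cS)$.

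\paragraph{Bias.}
Write $\theta_x=\langle W\rangle_x=R_x\delta(x)/\bar\delta(x)$. By \eqref{e:wald}, $\langle V\rangle_x=\theta_xm(x)$. Also $\langle A\rangle_x=\bar\rho(x)\theta_x+\langle F\rangle_x$. It follows that
\[
\langle A\rangle_x\,m(x)-\langle V\rangle_x\{\bar\rho(x)+\langle F\rangle_x\}=m(x)\langle F\rangle_x(1-\theta_x).
\]
Multiply by $\bar p_x$ and sum over $\cS$. Because $m$ is a conditional mean of $M$, we have $|m|\le1$ however weak the instrument is. Therefore
\begin{equation}\label{e:bias}
|\psi-\E\hat\psi|\le D/2+\tau .
\end{equation}

\paragraph{Variance.}
Comparing $\bar k$ with $\bar k-1$ in \eqref{e:kappa} shows that $\bar p_x\ge1/(2n\sqrt{\bar k})$ on $\cS$. Equivalently, $1/\bar p_x\le2n^2r$. Hence $\sum_{\cS}(R_x-1)^2\le2n^2rD$, and
\[
\sum_{\cS}\bar p_xR_x^3\le4+4D\sqrt{2n^2rD},\qquad\sum_{\cS}R_x^2\le2\bar k+4n^2rD .
\]
By Lemma~\ref{l:var}, each of $\hat\psi$, $\hat D$ and $\hat\tau$ has variance at most
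\[
C\big(n^{-1}+r^2+rD+r^{1/2}D^{3/2}\big).
\]
By Young's inequality, for every $\eta>0$ the three standard deviations are at most $\eta D+C_\eta\varepsilon$, where $C_\eta$ depends only on $\eta$ and $c$.

\paragraph{Coverage and length.}
Take $\eta=\sqrt{\alpha/12}$. By Chebyshev's inequality, with probability at least $1-\alpha$ all three statistics are within $D/2+C\varepsilon$ of their means. On this event,
\[
D\le2|\hat D|+2C\varepsilon,\qquad\tau\le\hat\tau+D/2+C\varepsilon,\qquad|\hat\psi-\psi|\le D+\tau+C\varepsilon .
\]
This gives validity once $K$ is large enough. The second-moment bound follows from \eqref{e:bias} and the standard deviation bounds.

If $\bar P_X=P_X$, then $r+\tau=\kappa_n(P_X)$ and $R_x=1$. In that case $\theta_x=\delta/\bar\delta$ and $\langle F\rangle_x=\rho-\bar\rho\delta/\bar\delta$, so $D\le C(\|\bar\delta-\delta\|^2+\|\bar\rho-\rho\|^2)$. \qed

\subsection{Proof of Theorem~\ref{t:table}}

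Since $k\ge n$, we have $\binom njk^{1-j}\le n/j!$. Thus $N=O(\log n/\log\log n)$ uniformly in $k$. If $k\ge n^{1+\epsilon}$, then $\binom njk^{1-j}\le n^{1-(j-1)\epsilon}$, which is at most $1/16$ when $j\ge1+5/\epsilon$. This proves the claims about $N$.

\subsubsection{Upper bounds}

The entries equal to one are attained by $[-1,1]$. When $\delta$ and $\lambda_0$ are correct, Theorem~\ref{t:upper} gives length $C\sqrt k/n$.

For the other entries, use \eqref{e:U} with $\cS=[k]$ and $\bar p_x=1/k$, so that $R_x=1$. Define functions of $X$ by
\[
\theta=\E[W\mid X]=\delta/\bar\delta,\qquad y=\E[V\mid X]=\theta m,\qquad e=y-\bar m\theta=\theta(m-\bar m).
\]
We use two consequences of Lemma~\ref{l:var}.

First, consider a polynomial of degree $j\le3$ in $(\rho,\theta,y)$ whose coefficients are known bounded functions of $X$. Its expectation has an unbiased estimator with variance at most $Ck^{j-1}/n^j$.

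Second, each of $1-\theta$ and $e$ has the form $\E[f\mid X]$ for a known bounded $f$. Its mean square $G$ is estimated without bias by $\UU(f,f)$, with variance at most $C(G/n+k/n^2)$. By the inequalities of Chebyshev and Young,
\[
G^+=2|\UU(f,f)|+C\sqrt k/n
\]
is at least $G$ with probability at least $1-\alpha/3$. If $G=0$, then $\E G^+\le C\sqrt k/n$.

We now have the pointwise bounds
\begin{align}
|\rho m-\rho(\bar m+e)|&\le3(1-\theta)^2+e^2,\label{e:b1}\\
|\rho m-\rho y(2-\theta)|&\le(1-\theta)^2,\label{e:b2}\\
|\rho m-\rho y|&\le|1-\theta|,\label{e:b3}\\
|\rho m-\rho\bar m|&\le4|e|\qquad\text{on }\cP_{1/4}.\label{e:b4}
\end{align}
For \eqref{e:b1}, the difference equals $\rho(1-\theta)\{(1-\theta)(m-\bar m)+e\}$. For \eqref{e:b2} and \eqref{e:b3}, the differences equal $\rho m(1-\theta)^2$ and $\rho m(1-\theta)$. For \eqref{e:b4}, use $\theta\ge1/4$.

Each bound gives a valid interval. Center it at the estimator of the polynomial on the left, and allow for the estimator's error by Chebyshev's inequality at level $\alpha/3$. Then add the expectation of the right side, replacing each mean square by $G^+$ and each mean absolute value by $\sqrt{G^+}$.

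When $\delta$ and $m$ are correct, \eqref{e:b1} gives expected length $C\sqrt k/n$. When $\delta$ is correct, \eqref{e:b2} gives $Ck/n^{3/2}$ and \eqref{e:b3} gives $Ck^{1/4}/\sqrt n$. When $m$ is correct, \eqref{e:b4} gives $Ck^{1/4}/\sqrt n$, with validity over $\cP_{1/4}$.

\subsubsection{Lower bounds}

A lower bound for validity over $\cP_{1/4}$ is also one for validity over $\cP$. We describe each covariate value, or cell, by numbers $(a,d,b)$ with $d>0$ and $|b|\le d$. In Lemma~\ref{l:structure}, take $\lambda_0=a$ and $\delta=d$. Let $H_x$ be uniform on $(-1,1]$, let $Q_x=\{1+(b/d)M\}H_x$, and set $Y^1=0$. Then $m=b/d$ and $\mu_0=b$. Within a cell, the triple $(Z,A,(1-A)M(Y))$ is sufficient, and
\begin{equation}\label{e:cell}
\PP(A=1\mid Z)=a+dZ,\qquad\PP(A=0,M(Y)=\pm1\mid Z)=\tfrac12\{1-a-dZ\pm b(1-Z)\}.
\end{equation}
The target is the average over cells of $ab/d+b/2$, a number in $[-1,1]$. All priors below are independent and identically distributed across cells.

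\paragraph{First row.}
The law with $(a,d,b)=(1/4,3/8,0)$ in every cell lies in every $\cA_J$ and satisfies Assumption~\ref{a:reg}. Theorem~\ref{t:lower} gives the bound $C^{-1}\sqrt k/n$.

\paragraph{Second row.}
Let $\sigma$ and $\sigma'$ be independent uniform signs, and let $0<t\le1/8$. Under both priors, put $a=1/4+\sigma/8$ and $b=\sigma'/8$. Under $\Pi_0$, put $d=3/8$. Under $\Pi_1$, put $d=3/8-t\sigma\sigma'$. Then $\Pi_0$ lives on $\cA_{\{\delta\}}$ and $\Pi_1$ lives on $\cP_{1/4}$. The prior means of $\psi$ are $0$ and $t/(9-64t^2)\ge t/9$, and both prior variances are at most $1/k$.

By \eqref{e:cell}, the six probabilities for one observation form a vector
\[
f_0+\sigma f_1+\sigma'f_2+t\sigma\sigma'f_3
\]
with fixed vectors $f_i$. Setting $t=0$ gives the vector under $\Pi_0$, whose entries are at least $1/16$. Condition on the covariates, and consider a cell with $j$ observations.
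\begin{itemize}
\item If $j\le1$, the two mixtures agree.
\item If $j=2$, they differ by $t^2f_3\otimes f_3$, because $1,\sigma,\sigma',\sigma\sigma'$ are orthonormal. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $Ct^4$.
\item If $j\ge3$, joint convexity bounds the Kullback--Leibler divergence by $Cjt^2\le3C\binom j3t^2$.
\end{itemize}
Summing over cells and averaging over the covariates bounds the total divergence by
\[
C\big(t^4n^2/k+t^2n^3/k^2\big).
\]
Take $t=\gamma\min\{k/n^{3/2},k^{1/4}/\sqrt n\}$ for a small absolute constant $\gamma\le1/8$. By Pinsker's inequality, the mixtures are within $1/8$.

Under each prior, $\psi$ is within $4/\sqrt k$ of its mean with probability at least $15/16$. If $t\ge144/\sqrt k$, Lemma~\ref{l:priors} applies with $r=t/18$. Otherwise $t<144\sqrt k/n$, and the first-row bound suffices.

\paragraph{Moment matching.}
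Let $d_i=(N+i)/(4N)\in[1/4,1/2]$ for $0\le i\le N$. Let $\nu_+$ put mass $2^{1-N}\binom Ni$ on $d_i$ for even $i$, and let $\nu_-$ do so for odd $i$. Both are probability measures. An $N$th finite difference annihilates polynomials of degree below $N$, so their moments of order below $N$ agree. On the other hand,
\[
g:=\E_{\nu_+}[1/d]-\E_{\nu_-}[1/d]=2^{1-N}\cdot4N\int_0^1u^{N-1}(1-u)^N\,\mathrm du=\frac{2^{3-N}}{\binom{2N}N}\ge8^{1-N}.
\]

From now on, $a=1/4$. For fixed $b$, the likelihood of $j$ observations in one cell is a polynomial in $d$ of degree at most $j$. The probability that some cell has $N$ or more observations is at most $\binom nNk^{1-N}\le1/16$. This proves the following fact.
\begin{quote}
$(*)$ Changing the conditional law of $d$ given $b$, while keeping its moments of order below $N$, moves the mixture by at most $1/16$.
\end{quote}

\paragraph{Third row, validity over $\cP_{1/4}$.}
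Let $t=k^{1/4}/(4\sqrt n)\le1/4$. Under $\Pi_0$, put $b=0$ and draw $d$ from $\nu_+$. Then $m=0$, $\lambda_0=1/4$, $\mu_0=0$ and $\psi=0$. Under $\Pi_1$, draw a uniform sign $\sigma$, put $b=\sigma t$, and draw $d$ from $\nu_\sigma$. The prior mean of $\psi$ is $tg/8\ge8^{-N}t$, and each cell's term is at most $3t/2$ in absolute value.

By $(*)$, drawing $d$ from $\nu_+$ instead of $\nu_\sigma$ moves the mixture by at most $1/16$. Make this change, and condition on the values of $d$ in all cells. By \eqref{e:cell}, Lemma~\ref{l:signs} applies with
\[
\ell=\tfrac43(1-Z)(1-A)M(Y),\qquad a_j=\frac{2t^2}{3k},\qquad n^2\sum_ja_j^2=\frac1{576}.
\]
The mixtures of $\Pi_0$ and $\Pi_1$ are therefore within $1/8$.

\paragraph{Third row, validity over $\cP$.}
Let $\Lambda=\E_{\nu_+}[1/d]\le4$. Define $\tilde\nu_\pm(\{d_i\})=\nu_\pm(\{d_i\})/(\Lambda d_i)$, and give $\tilde\nu_-$ the additional mass $g/\Lambda$ at zero. Both are probability measures, and their moments agree through order $N$.

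Under $\Pi_0$, put $b=0$ and draw $d$ from $\tilde\nu_+$. Again $m=0$, $\lambda_0=1/4$, $\mu_0=0$ and $\psi=0$. Under $\Pi_1$, put $b=0$ and draw $d$ from $\tilde\nu_-$, except that cells which draw zero receive $d=b=1/(16n)$. These laws lie in $\cP$.

Formula \eqref{e:cell} also defines a distribution at $d=b=0$. The exception changes the law of one observation by at most $1/(16n)$, and hence the mixture by at most $1/16$. Together with $(*)$, this puts the two mixtures within $1/8$. Each exceptional cell has $m=1$, so the mean of $\psi$ under $\Pi_1$ is at least $g/(4\Lambda)\ge8^{-N}/2$.

\paragraph{Fourth row.}
Put $b=1/4$. Draw $d$ from $\nu_-$ under $\Pi_0$ and from $\nu_+$ under $\Pi_1$. Both priors live on $\cA_{\{\lambda_0\}}$. By $(*)$, their mixtures are within $1/16$. The prior means of $\psi$ differ by $g/16\ge8^{-N}/2$.

\paragraph{Conclusion for the last two rows.}
In each of the last three constructions, $\psi$ is an average of $k$ independent terms bounded by some $B$, and the gap $\Gamma$ between its prior means is at least $8^{-N}B/2$. Here $B=3t/2$ in the first construction and $B=1$ in the other two. Under either prior, the probability that $\psi$ is farther than $\Gamma/4$ from its mean is at most $64^{N+1}/k$. This is below $1/16$ once $n$ exceeds an absolute constant. Lemma~\ref{l:priors} with $r=\Gamma/2$ completes the proof. \qed

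\subsection{Proof of Theorem~\ref{t:cont}}

\paragraph{Lower bound.}
Write $Q_x=\omega Q_x^++(1-\omega)Q_x'$, where $Q_x^+$ is the upper $\omega$-fraction of $Q_x$ ranked by $M$, with ties split proportionally. Put $w=\lambda_0/(1-s)\in[0,1]$, so that $ws=\omega\delta$. At each $x$, consider two conditional laws in Lemma~\ref{l:structure}. Both keep $H_x$ and the law of the treated outcomes, and they replace $(\lambda_0,\delta,Q_x)$ by
\[
\text{type 1: }\ (1-s,\ s,\ Q_x^+),\qquad\qquad\text{type 2: }\ \Big(0,\ \frac{\delta-ws}{1-w},\ Q_x'\Big).
\]
Give these types weights $w$ and $1-w$, and omit a type that has weight zero. The strength in type 2 lies in $[s,1]$, because $\delta\ge s$ and $\lambda_0+\delta\le1$. By \eqref{e:structure}, the weighted average of the two observed conditional laws is that of $P$. The weighted average of their values of $\rho m$ is $\pi_1\delta m+\lambda_0m^+$.

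Partition the covariate space into $T$ cells of mass $1/T$, and draw independent uniform variables $\xi_1,\dots,\xi_T$ on $(0,1)$. At a point $x$ in cell $j$, use type 1 if $\xi_j<w(x)$ and type 2 otherwise. This defines a prior on $\cP_s$ under which $\psi$ has mean $\psi^+$ and variance at most $1/T$. When the sampled covariates fall in distinct cells, the mixture agrees with $P^n$. The two are therefore within $n^2/T$.

For any valid interval and any $\eta>0$, it follows that
\[
\PP_P(\max\hC\ge\psi^+-\eta)\ge1-\alpha-\frac{1}{T\eta^2}-\frac{n^2}{T}.
\]
Let $T\to\infty$ and then $\eta\downarrow0$. The same argument for $-M$ gives $\PP_P(\min\hC\le\psi^-)\ge1-\alpha$. A union bound proves the first claim.

\paragraph{Attainment.}
Let $L=(1-s)/s$. For a fixed function $u(X)\in[-1,1]$, define the bounded variable
\[
G_u=\frac{(1-Z)A}{\pi_0}\,u+\frac{1-2Z}{\pi_Z}(1-A)\big\{\pi_1M(Y)+L(M(Y)-u)_+\big\}.
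\]
Every law in $\cP_s$ has $\lambda_0\le1-\delta\le L\delta$. By \eqref{e:structure},
\[
\E[G_u\mid X]=\pi_1\delta m+\lambda_0u+L\delta\int(M-u)_+\,\mathrm dQ_X\ \ge\ \pi_1\delta m+\lambda_0m .
\]
A Hoeffding upper confidence bound for $\E G_u$ at level $1-\alpha/2$ is therefore an upper confidence bound for $\psi$ throughout $\cP_s$.

Choose $u(x)$ to be a $(1-\omega(x))$-quantile of $M$ under the $Q_x$ of the given law $P$, with $u=1$ where $\omega=0$ and $u=-1$ where $\omega=1$. For $\omega>0$, we have $m^+=u+\omega^{-1}\int(M-u)_+\,\mathrm dQ_x$ and $L\delta=\lambda_0/\omega$. Hence $\E_PG_u=\psi^+$, and the bound equals $\psi^++O_P(n^{-1/2})$. Applying the construction to $-M$ gives the lower endpoint. \qed

\subsection{Proof of Corollary~\ref{c:quant}}

Let $\Phi$ be the distribution function of $Y^0$ given $A=1$. The target for $M(\cdot,\beta)$ is
\[
\psi(\beta)=\PP(A=1)\{q-\Phi(\beta)\}.
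\]

For the first claim, use the priors from the proof of Theorem~\ref{t:lower} with $M=M(\cdot,\beta^*)$, where $\beta^*$ is the quantile under $P$. Then $\psi(P)=0$. Let $f_{\max}$ bound the counterfactual density under $P$. Since $|t_1|\le\rho/3$ and $|t_2|\le1/6$, every perturbed counterfactual density is at most $3f_{\max}$. A perturbed law with $\psi\ge r$ has $\Phi(\beta^*)\le q-r$, so its quantile is at least $\beta^*+r/(3f_{\max})$. Now apply Lemma~\ref{l:priors} to the quantile.

For the second claim, divide $(-1,1]$ into equal cells $(\beta_i,\beta_{i+1}]$ with width between $r_n/2$ and $r_n$. Compute the interval \eqref{e:CI} for each $M(\cdot,\beta_i)$ at level $1-\alpha/2$, using the covariate distribution and first stage of $P$ as the working model. Call it $\hC_i$. Keep a cell if $\max\hC_i\ge0\ge\min\hC_{i+1}$. Report the closed convex hull of the kept cells, or a single point if there are none.

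Under any law, the cell containing the quantile has $\psi(\beta_i)>0\ge\psi(\beta_{i+1})$. It is therefore kept with probability at least $1-\alpha$. Under $P$, $|\psi(\beta)|$ is at least a constant multiple of $|\beta-\beta^*|$. By Theorem~\ref{t:upper} and Markov's inequality, a cell that lies $j\ge1$ cell widths away from $\beta^*$ is kept with probability $O(j^{-2})$, uniformly in $n$. These bounds are summable, so the hull has length $O_P(r_n)$.

Finally, in both third-row constructions the counterfactual density is $(1+\bar\psi M)/2$, where $\bar\psi=\psi/\PP(A=1)$. The median is zero under $\Pi_0$. Whenever $\psi\ge0$, the median equals $\bar\psi/(1+\bar\psi)\ge\psi/2$. Lemma~\ref{l:priors} gives the same lower bounds up to a constant. \qed

\end{document}
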